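\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\EXP{\mathbb E}
\newcommand\PR{\mathbb P}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathsf R}
\newcommand\T{\mathsf T}
\newcommand\cP{\mathcal P}
\newcommand\cT{\mathcal T}
\newcommand\cX{\mathcal X}
\newcommand\cL{\mathcal L}
\newcommand\Ot{\widetilde O}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Between Renewal Monte Carlo and temporal differences:\\
The exact minimax risk of policy gradient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renewal Monte Carlo (RMC) uses the Markov property only at a designated start
state, whereas temporal difference methods use it at every step. We determine
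how much of the Markov property any method can use. Consider Markov decision
processes with a recurrent start state and a positive $\beta$-H\"older
transition density in dimension~$d$. We show that the local asymptotic minimax
risk of estimating the policy gradient equals an explicit variance
$\sigma_k^2$, where $k=\max\{1,\lfloor d/2\beta\rfloor\}$, provided that
$d/2\beta\notin\{2,3,\dots\}$. This is the variance obtained by keeping the last
$k$ steps of the eligibility trace and replacing the rest by its conditional
mean. The first value, $\sigma_1^2$, is the Cram\'er--Rao bound for Markov
models. The limit, $\sigma_\infty^2$, is the variance of RMC with an ideal
baseline. Thus the optimal risk climbs an infinite staircase as smoothness
decreases, and without smoothness no algorithm improves on RMC. The upper bound
is attained by correcting RMC with $k$ nested approximate renewals. The lower
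bound holds for all estimators, biased or not. The results cover discounted and
average rewards and extend to learning a locally optimal policy parameter. We
close with an example in which every step of the staircase is computed.
\end{abstract}

\section{Introduction}

Reinforcement learning seeks good policies for systems whose dynamics are
unknown~\cite{SB}. Policy gradient methods do so by estimating the gradient of
the performance from sample paths, and their accuracy is limited by the
accuracy of this estimate.

There are two basic ways to form it. Monte Carlo methods credit an action with
the rewards that actually followed~\cite{Williams}. Temporal difference methods
credit it with a learned value of the next state~\cite{KT}, and so pool all
paths that pass through similar states. Multi-step methods lie in between. For
infinite horizon models with a recurrent start state, Subramanian and
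Mahajan~\cite{RMC} proposed Renewal Monte Carlo (RMC), which works with complete
regenerative cycles and needs no critic; see also~\cite{Glynn,MT}. They argued
that it has low variance, compared it numerically with actor-critic methods,
and suggested treating visits to a small ball as approximate renewals in
Lipschitz models. This leaves two questions. How far is RMC from the best
possible method? And what can be gained from approximate renewals?

In this paper, we answer both questions with exact constants. Let the
transition density have smoothness $\beta$ in dimension~$d$. We define variances
$\sigma_1^2\le\sigma_2^2\le\dots\le\sigma_\infty^2$, where $\sigma_k^2$ is the
variance of an ideal method that follows the sample path for $k$ steps before it
bootstraps. We prove that the local minimax mean square error from $n$ cycles is
asymptotically
\[
  \sigma_{k^*}^2/n,\qquad k^*=\max\{1,\lfloor d/2\beta\rfloor\},
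\]
except at the jumps of $k^*$. The rate is therefore $1/n$ for every $d$ and
$\beta$, while the constant changes at $\beta=d/4,d/6,d/8,\dots$. RMC with a
baseline is optimal when no smoothness is assumed, and nearly optimal when
cycles longer than $d/2\beta$ contribute little to its variance. Approximate
renewals recover all of the remaining gap.

The bias and variance of particular multi-step methods are analyzed
in~\cite{KS,BB}, and Monte Carlo and temporal difference estimates are compared
for finite models in~\cite{GO,CR}. Cram\'er--Rao bounds for episodic policy
gradients, with and without the Markov property, are derived in~\cite{HJ,KU}.
They correspond to our $\sigma_1^2$ and $\sigma_\infty^2$. The Markov bound is
attained in~\cite{KU} when auxiliary functions can be learned faster than
$n^{-1/4}$. Conditional means of eligibility traces appear
in~\cite{Morimura,ET}, and a related $k$-step interpolation of importance
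weights appears in~\cite{SOPE}. To our knowledge, none of the intermediate
variances was known to be a minimax risk.

In statistics, it is known that information bounds may be unattainable without
smoothness~\cite{RB,RR}, and that $d/4$ is the critical smoothness for quadratic
functionals~\cite{BR,Robins09}. This is the first step of our staircase. We
borrow several ideas. Random sign perturbations are standard~\cite{Robins09},
and dependence is hidden in the fine structure of a conditioning variable
in~\cite{SP}. Estimators whose bias is a product of approximation errors are
built in~\cite{Robins08,NR}. Paths are stitched at nearby states in~\cite{FMWE},
and determinants are used to remove the bias of matrix inversion in~\cite{DW}.
Our new ingredients are a nested correction whose bias has $k+1$ small factors,
and a parity argument that keeps $k$ steps of memory hidden even though many
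samples fall close to one another.

\section{RMC and the $k$-Step Variance}\label{sec:model}

Consider a Markov decision process with state space $\cX\cup\{s_0\}$, where
$\cX=[0,1]^d$ and the start state $s_0$ is an isolated point. The action set is
finite. Let $\nu$ be Lebesgue measure on $\cX$ plus a unit mass at $s_0$.
Transitions have an unknown density $p(y|x,a)$ with respect to $\nu$. The reward
is $R_t=r(S_t,A_t,S_{t+1})$, where $r$ is known, bounded and measurable.

For $\beta>0$, let $\|\cdot\|_\beta$ be the usual H\"older norm, taken jointly in
all continuous arguments; $\beta=1$ means Lipschitz. Let $\|\cdot\|_0$ be the
supremum norm on measurable functions. For a constant $L>2$, the model class is
\[
  \cP=\{p:\ \|p\|_\beta\le L,\ p\ge 1/L\}.
\]
We call $p_0$ \emph{interior} if $\|p_0\|_\beta<L$ and $\inf p_0>1/L$, and we
write $\cP(\eta)=\{p\in\cP:\|p-p_0\|_0\le\eta\}$. Actions follow a known policy
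$\pi=\pi_\theta$, with $\|\pi\|_\beta<\infty$ and $\inf\pi>0$. The map
$\theta\mapsto\pi_\theta$ is three times continuously differentiable in
$\|\cdot\|_\beta$.

A \emph{cycle} is a path $Z=(S_0,A_0,\dots,S_\tau)$ from $S_0=s_0$ to the first
return $S_\tau=s_0$. The data are $n$ successive cycles, which are i.i.d. Note
that $\PR_p(\tau>t)\le\kappa^t$, where $\kappa=1-1/L$.

Fix $\gamma\in(0,1]$ and a direction in parameter space. Let $\Lambda_t$ be the
derivative of $\log\pi_\theta(A_t|S_t)$ in that direction, and let
$z_t=\Lambda_0+\dots+\Lambda_t$ be the eligibility trace. Define
\[
  \phi=\sum_{t<\tau}\gamma^t\,(R_t,\ 1,\ z_tR_t,\ z_t),
  \qquad (\R,\T,\R',\T')=\EXP_p\phi .
\]
By the renewal and likelihood ratio identities~\cite{RMC,Glynn}, the performance
and its derivative are
\begin{equation}\label{eq:JG}
  J=\R/\T,\qquad G=(\T\R'-\R\T')/\T^2 .
\end{equation}
Here $J$ is $(1-\gamma)$ times the discounted reward from $s_0$ if $\gamma<1$,
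and the average reward if $\gamma=1$.

More generally, we consider any target $g(p)=F(\EXP_p\phi)$, where $\phi$ is a
vector of cycle statistics bounded by a polynomial in $\tau$, and $F$ has
bounded first and second derivatives. This includes~\eqref{eq:JG}, after
modifying $F$ away from the range of the means. The \emph{RMC estimate} is
$F(\bar\phi)$, where a bar denotes an average over cycles. Its influence
function is $\varphi_p=\nabla F(\EXP_p\phi)\cdot(\phi-\EXP_p\phi)$. We study the
local minimax risk
\[
  \mathcal R_n(\eta)=\inf_{\widehat g}\ \sup_{p\in\cP(\eta)}
  \EXP_p\big(\widehat g-g(p)\big)^2,
\]
where the infimum is over all functions of the $n$ cycles.

\subsection{The $k$-step variance}

For $t<\tau$, let $H_t=(S_0,A_0,\dots,S_t,A_t)$ be the \emph{history}. We write
$p(y|h)$ for the transition density from the last pair of $h$. Define
\[
  m_p(\cdot)=\EXP_p\sum_{t<\tau}\mathbf 1\{H_t\in\cdot\},\qquad
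  \mu_p(x)=\int p(x|h)\,m_p(dh),\quad x\in\cX .
\]
Thus $\mu_p$ is the density of visits to $\cX$ during a cycle. It satisfies
$\mu_p\ge1/L$ and $\|\mu_p\|_\beta\le L^2$. A subscript $0$ refers to $p_0$.

For $p\in\cP(\eta)$, the likelihood ratio of $t$ transitions lies between
$(1-L\eta)^t$ and $(1+L\eta)^t$. Since $\tau$ has geometric tails, for small
$\eta$ and any fixed cycle statistic $Y$ bounded by a polynomial in $\tau$,
\begin{equation}\label{eq:cont}
  \|m_p-m_0\|_{\rm TV}+\|\mu_p-\mu_0\|_0+|\EXP_pY-\EXP_0Y|=O(\eta).
\end{equation}

We work in the space of square integrable cycle statistics under $p_0$, with
norm $\|\cdot\|$. A \emph{baseline} is a sum $\sum_{t<\tau}b(H_t)$, where $b$
averages to zero when the last action is drawn from $\pi$. If $b$ is bounded,
this sum has mean zero under every $p$. Let $\cT_\infty$ be the space of sums
\[
  \sum_{t<\tau}\psi(H_t,S_{t+1}),\qquad\text{where }
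  \int\psi(h,y)\,p_0(y|h)\,\nu(dy)=0 .
\]
The terms are martingale differences, so the norm of the sum is the $L^2$ norm
of $\psi$ under $m_0(dh)p_0(y|h)\nu(dy)$.

The \emph{$k$-window} of a history consists of its last $k$ state-action pairs,
or of the whole history if it is shorter. Let $\cT_k\subset\cT_\infty$ be the
closed subspace in which $\psi$ depends on $h$ only through its $k$-window. For
$1\le k\le\infty$, the \emph{$k$-step variance} $\sigma_k^2=\sigma_k^2(p_0)$ is
the squared norm of the projection of $\varphi_0$ on $\cT_k$. The scores of
Markov submodels span $\cT_1$, so $\sigma_1^2$ is the usual Cram\'er--Rao bound.

\begin{proposition}\label{prop:var}
The function $\varphi_0$ is the orthogonal sum of a baseline and an element
$\sum_{t<\tau}\psi(H_t,S_{t+1})$ of $\cT_\infty$. Let $\psi_k(\cdot,y)$ be the
conditional mean of $\psi(\cdot,y)$ under $m_0$, given the $k$-window. Then
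\begin{equation}\label{eq:sigma}
  \sigma_k^2=\EXP_0\sum_{t<\tau}\psi_k(H_t,S_{t+1})^2,\qquad
  0\le\sigma_\infty^2-\sigma_k^2\le\EXP_0\sum_{k\le t<\tau}\psi(H_t,S_{t+1})^2 .
\end{equation}
In particular, $\sigma_k^2\uparrow\sigma_\infty^2$. For the gradient $G$,
\begin{equation}\label{eq:psi}
  \psi(H_t,S_{t+1})=\frac{\gamma^t}{\T}
  \Big[\Big(z_t-\frac{\T'}{\T}\Big)\Delta_t+\Delta_t'\Big].
\end{equation}
Here $\Delta_t$ and $\Delta'_t$ are $R_t+\gamma W(S_{t+1})$ and
$\gamma W'(S_{t+1})$, centered given $(S_t,A_t)$. The functions $W(x)$ and
$W'(x)$ are the means of $\sum_s\gamma^s(R_s-J)$ and
$\sum_s\gamma^s[z_s(R_s-J)-G]$ along a path from $x$ until it reaches $s_0$, with
$W(s_0)=W'(s_0)=0$.
\end{proposition}
\begin{proof}
Reveal $A_0,S_1,A_1,\dots$ one at a time. The martingale increments of
$\varphi_0$ at actions form a baseline, and those at states form an element of
$\cT_\infty$. Since $p_0(y|h)$ depends only on the window, projection on $\cT_k$
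is the stated conditional mean. For $t<k$ the window begins with $s_0$ and
determines the history, so $\psi_k=\psi$ there. This gives~\eqref{eq:sigma}.

Differentiating~\eqref{eq:JG} with respect to the four means gives
\[
  \varphi_0=\T^{-1}\sum_{s<\tau}\gamma^s\big[(z_s-\T'/\T)(R_s-J)-G\big].
\]
Given $(H_t,S_{t+1})$, the terms with $s>t$ have total mean
$\T^{-1}\gamma^{t+1}[(z_t-\T'/\T)W(S_{t+1})+W'(S_{t+1})]$. Adding the term $s=t$
and centering gives~\eqref{eq:psi}.
\end{proof}

For example, let $\gamma=1$ and $t\ge k$. Passing from $\psi$ to $\psi_k$ keeps
the last $k$ terms of $z_t$ and replaces the earlier terms by their conditional
mean given $S_{t-k+1}$.

Both of our bounds use the following statistics. Let $f$ be a bounded function
of histories. Let $u_1,\dots,u_{j-1}$ and $v$ be smooth, with $\int v\,d\nu=0$;
values at $s_0$ are unrestricted by smoothness. An \emph{elementary statistic of
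order $j$} is
\begin{equation}\label{eq:B}
  B=\sum_{t=0}^{\tau-j}
  \frac{f(H_t)\,\prod_{i=1}^{j-1}u_i(S_{t+i},A_{t+i})\;v(S_{t+j})}
       {\prod_{i=0}^{j-1}p_0(S_{t+i+1}|S_{t+i},A_{t+i})}.
\end{equation}

\begin{lemma}\label{lem:dense}
Let $1\le k<\infty$.
\begin{enumerate}
\item[(a)] The elementary statistics with $j\le k$ and $f(H_t)=u_0(S_t,A_t)$,
  $u_0$ smooth, span a dense subspace of $\cT_k$.
\item[(b)] Those with $j=k+1$ and $\int f\,dm_0=0$ span a dense subspace of the
  orthogonal complement of $\cT_k$ in $\cT_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Split the windows into those of length $j\le k$ that begin with $s_0$ and
those of length $k$ that do not. On each piece, multiply $\psi$ by the $j$
transition densities along the window and $y$. These densities, $\pi$ and
$\mu_0$ are bounded above and below. So this identifies the piece of $\cT_k$,
with an equivalent norm, with the square integrable functions on a product space
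whose $\nu$-integral in $y$ vanishes. Products of smooth functions span a dense
subspace of that space.

(b) An element of $\cT_\infty$ is orthogonal to $\cT_k$ if and only if its
conditional mean given the window and $y$ is zero. It then vanishes on histories
with at most $k$ pairs. Write a longer history as $(h',x_1,a_1,\dots,x_k,a_k)$,
and let $\chi$ be $\psi$ times the $k+1$ transition densities that follow $h'$.
The two constraints become $\int\chi\,m_0(dh')=0$ and $\int\chi\,\nu(dy)=0$. The
norm is equivalent to the $L^2$ norm of $\chi$ under the product measure, and the
claim follows as in~(a).
\end{proof}

\subsection{The minimax risk}

\begin{theorem}\label{thm:main}
Let $k^*=\max\{1,\lfloor d/2\beta\rfloor\}$, with $k^*=\infty$ if $\beta=0$.
Suppose $d/2\beta\notin\{2,3,\dots\}$. Then, at every interior $p_0$,
\[
  \lim_{\eta\to0}\liminf_{n\to\infty}n\mathcal R_n(\eta)
  =\lim_{\eta\to0}\limsup_{n\to\infty}n\mathcal R_n(\eta)=\sigma_{k^*}^2 .
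\]
In the excluded cases, both limits lie in $[\sigma_{k^*-1}^2,\sigma_{k^*}^2]$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound $\sigma_{k^*}^2$.
Theorem~\ref{thm:lower} gives the lower bound $\sigma_k^2$ for $k=1$ and for
every finite $k<d/2\beta$. If $\beta=0$, let $k\to\infty$
using~\eqref{eq:sigma}.
\end{proof}

\begin{remark}
The bound $\sigma_1^2$ is attainable when $\beta>d/4$. For Lipschitz densities
this means $d\le3$. In odd dimension $d\ge5$, the optimal risk for Lipschitz
densities is that of $(d-1)/2$ Monte Carlo steps. By~\eqref{eq:sigma}, all that
any method can gain over RMC with an ideal baseline comes from times $t\ge k^*$
within a cycle.
\end{remark}

\section{RMC with Nested Approximate Renewals}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $p_0\in\cP$. Suppose that $k=\infty$, or that $k\ge1$ and
$(k+1)\beta>d/2$. Then
$\lim_{\eta\to0}\limsup_{n}n\mathcal R_n(\eta)\le\sigma_k^2$.
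\end{theorem}

We would like to subtract from RMC the statistics $B$ of
Lemma~\ref{lem:dense}(b), but their means are not zero when $p\ne p_0$. We
therefore build a substitute that has nearly the same fluctuations and a
negligible mean. Two paths that visit the same small cell have almost the same
law of continuation, so such a visit is an approximate renewal. We compare the
continuation of a path with those of its neighbors, and repeat this at $k$
consecutive states. The approximation errors then multiply.

\subsection{The correction}

Fix $\beta>0$, a finite $k$, and $B$ as in Lemma~\ref{lem:dense}(b). Partition
$\cX$ into $M=\rho^{-d}$ cubic cells of side $\rho$. Let $e=(e_1,\dots,e_q)$ be
an orthonormal basis of the polynomials of degree less than $\beta$ on the unit
cube, transplanted affinely to each cell. For points $x^0,\dots,x^q$ in one cell,
let $D_j$ be the determinant with rows $e(x^i)$, $i\ne j$, in increasing order
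of $i$. Put
\[
  w_j=(-1)^jD_0D_j/q!,\qquad j=0,\dots,q .
\]
These weights are bounded. By Laplace expansion, $\sum_jw_j\chi(x^j)=0$ for every
polynomial $\chi$ of degree less than $\beta$. If $\beta\le1$, then $q=1$ and
$(w_0,w_1)=(1,-1)$.

Split the data into $kq$ auxiliary batches, indexed by $(i,j)$ with
$1\le i\le k$ and $1\le j\le q$, and one main batch, indexed by $0$. Each
auxiliary batch has $n'=\lfloor\eta n\rfloor$ cycles, and the main batch has the
remaining $n_0$. We take $\eta$ small enough that $n_0\ge n'$.

A \emph{tail} $\omega=(x_0,a_0,x_1,\dots)$ is the part of a cycle from some time
$t\in\{1,\dots,\tau\}$ onwards. Let $\omega^+$ be the tail that starts one step
later. Set $U_{k+1}(\omega)=v(x_0)$. For $i=k,\dots,1$, set $U_i(\omega)=0$ if
$x_0=s_0$, and otherwise define
\begin{align}
  \widetilde U_i(\omega)&=
   \frac{u_i(x_0,a_0)\,U_{i+1}(\omega^+)}{\mu_0(x_0)^q\,p_0(x_1|x_0,a_0)},
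   \label{eq:rec1}\\
  U_i(\omega^0)&=\Big(\frac M{n'}\Big)^q\sum_{\omega^1,\dots,\omega^q}\
   \sum_{j=0}^q w_j\,\widetilde U_i(\omega^j).\label{eq:rec2}
\end{align}
In~\eqref{eq:rec2}, $\omega^j$ for $j\ge1$ ranges over the tails in batch $(i,j)$
that start in the same cell as $\omega^0$. The weights are evaluated at the
starting points. Finally, writing $\omega_t$ for the tail at time $t$, let
\begin{equation}\label{eq:V}
  V=\frac1{n_0}\sum_{\text{main cycles}}\ \sum_{t<\tau}
    \frac{f(H_t)\,U_1(\omega_{t+1})}{p_0(S_{t+1}|S_t,A_t)} .
\end{equation}
Algorithm~\ref{alg} subtracts finitely many such corrections from RMC. In this
section, bars denote averages over the main batch. Constants do not depend on
$n$, $\rho$, $\eta$ or $p\in\cP(\eta)$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{$n$ cycles, depth $k$, cell size $\rho$, fraction $\eta$, baseline $A$,
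statistics $B_1,\dots,B_s$ from Lemma~\ref{lem:dense}(b)}
Split the cycles into main and auxiliary batches.\;
\For{$l=1$ to $s$}{
  \For{$i=k$ down to $1$}{Compute $U_i$ for $B_l$ from \eqref{eq:rec1}
  and~\eqref{eq:rec2}.}
  Compute $V_l$ from~\eqref{eq:V}.\;
}
Return $\widehat g=F(\bar\phi)-\bar A-\sum_lV_l$.\;
\caption{RMC with nested approximate renewals.}\label{alg}
\end{algorithm}

\subsection{Bias and variance}

\begin{lemma}\label{lem:bias}
$|\EXP_pV|\le C\rho^{(k+1)\beta}$.
\end{lemma}
\begin{proof}
Let $\chi_i(x)$ and $\widetilde\chi_i(x)$ be the means of $U_i$ and
$\widetilde U_i$ on an independent tail started at $x\in\cX$. The mean includes
the auxiliary batches. Let $\Pi$ be the orthogonal projection in $L^2(\mu_p)$
onto the functions that are polynomials of degree less than $\beta$ on each cell.

The batches are independent, and $\widetilde U_i$ uses only those with first
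index greater than $i$. Hence, by the Markov property, for $x^0$ in a cell $c$,
\[
  \chi_i(x^0)=M^q\int_{c^q}\sum_{j=0}^qw_j\,\widetilde\chi_i(x^j)
   \prod_{j=1}^q\mu_p(x^j)\,dx^j .
\]
The right side vanishes if $\widetilde\chi_i$ is in the range of $\Pi$. If
$\Pi\widetilde\chi_i=0$, the terms with $j\ge1$ vanish, because $w_j$ is a
polynomial of degree less than $\beta$ in $x^j$. Therefore
\begin{equation}\label{eq:proj}
  \chi_i=\lambda\,(I-\Pi)\widetilde\chi_i,\qquad
  \lambda=\frac{M^q}{q!}\int_{c^q}D_0^2\prod_{j=1}^q\mu_p(x^j)\,dx^j
  \quad\text{on }c .
\end{equation}
Orthonormality gives $M^q\int_{c^q}D_0^2=q!$. Thus, uniformly on $\cX$,
\begin{equation}\label{eq:lambda}
  \lambda=\mu_0^q+O(\eta+\rho^{\min(\beta,1)}).
\end{equation}

By~\eqref{eq:rec1}, with $\chi_{k+1}=v$ and $\chi_i(s_0)=0$ for $i\le k$,
\begin{equation}\label{eq:chitilde}
  \widetilde\chi_i(x)=\mu_0(x)^{-q}\sum_a\pi(a|x)u_i(x,a)
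  \int\chi_{i+1}(y)\frac{p(y|x,a)}{p_0(y|x,a)}\,\nu(dy).
\end{equation}
So $\|\widetilde\chi_i\|_\beta\le C\|\chi_{i+1}\|_{L^2(\nu)}$. By Taylor's
theorem, $\|(I-\Pi)\chi\|_{L^2(\mu_p)}\le C\rho^\beta\|\chi\|_\beta$ for any
$\chi$. Applying these two bounds $k$ times gives
$\|\chi_1\|_{L^2(\mu_p)}\le C\rho^{k\beta}$. Finally,
\begin{equation}\label{eq:alpha}
  \EXP_pV=\int_\cX\alpha(x)\chi_1(x)\,dx,\qquad
  \alpha(x)=\int f(h)\frac{p(x|h)}{p_0(x|h)}\,m_p(dh).
\end{equation}
Since $\lambda$ is constant on cells, $\Pi\chi_1=0$. So the integral is the inner
product of $(I-\Pi)(\alpha/\mu_p)$ and $\chi_1$ in $L^2(\mu_p)$. As
$\|\alpha/\mu_p\|_\beta\le C$, this gives one more factor $\rho^\beta$.
\end{proof}

\begin{lemma}\label{lem:var}
If $M\to\infty$ and $M=o(n)$, then
$\limsup_n\sup_{p\in\cP(\eta)}n\Var_p(V-\bar B)\le C\eta$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the value of $V$ when every batch consists of one cycle. Since $V$
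is linear in the empirical measure of each batch, it is the average of $\Psi$
over all ways of selecting one cycle per batch. For a set $I$ of batches, let
$Z_I$ be the selected cycles and let $\Psi_I=\EXP_p[\Psi|Z_I]$. The orthogonal
(Hoeffding) decomposition of this average gives
\begin{equation}\label{eq:hoeffding}
  \Var_p(V-\bar B)\le\frac{\EXP_p(\Psi_{\{0\}}-B)^2}{n_0}
  +\sum_{I\ne\emptyset,\{0\}}\frac{\EXP_p\Psi_I^2}{(n')^{|I|}} .
\end{equation}

\emph{A general bound.} We claim that, for every nonempty $I$ and every bounded
$f$,
\begin{equation}\label{eq:general}
  \EXP_p\big(\EXP_p[\,|\Psi|\mid Z_I]\big)^2\le CM^{|I|-1}.
\end{equation}
Expand $\Psi$ by fixing the time $t_b$ at which the tail from each batch $b$
starts, and the index $j$ chosen at each of the $k$ uses of~\eqref{eq:rec2}. Each
use, which we call a junction, involves visits of $q+1$ different cycles. The
resulting term is at most $CM^{kq}$ times the indicator that, at every junction,
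these visits exist and share a cell.

No visit belongs to two junctions. The visits used in the cycle from batch $b$
occur at consecutive times starting at $t_b$, so their joint subprobability
density is at most $C\kappa^{t_b}$. Suppose junction $i$ involves $c_i$ cycles
from $I$. Integrating out the other cycles turns its factor $M^q$ into
$M^{(c_i-1)_+}$ times the indicator that the remaining $c_i$ visits share a cell.
Squaring and integrating over $Z_I$ then gives at most
\[
  CM^{\sum_i(c_i-1)_+}\prod_b\kappa^{t_b}.
\]
Starting from the main cycle, each junction joins one earlier cycle to $q$ new
ones. Hence $(c_i-1)_+$ is at most the number of new cycles from $I$, and the
first cycle from $I$ to appear need not be counted. So
$\sum_i(c_i-1)_+\le|I|-1$. Summing over the times by Minkowski's inequality
proves~\eqref{eq:general}. Thus the terms in~\eqref{eq:hoeffding} with $|I|\ge2$
are $o(1/n)$.

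\emph{One auxiliary batch.} For such an $I$, with $\omega$ an independent tail
started at $x$,
\[
  \Psi_I=\int_\cX\alpha(x)\,\EXP_p[U_1(\omega)\mid x_0=x,Z_I]\,dx .
\]
We have $\|\alpha\|_0=O(\eta)$ by~\eqref{eq:cont} and $\int f\,dm_0=0$. The
integral of $\EXP_p[|U_1(\omega)|\mid x_0=x,Z_I]$ over $x$ is bounded in $L^2$,
by~\eqref{eq:general} with $f(H_t)=\mathbf 1\{t=0\}$. So these terms contribute
$O(\eta^2/n')=O(\eta/n)$.

\emph{The main batch.} Since $\int v\,d\nu=0$, equation~\eqref{eq:chitilde} gives
$\|\widetilde\chi_k\|_0=O(\eta)$. The weights are bounded, so by induction
$\|\widetilde\chi_i\|_0=O(\eta)$ for all $i$. Average~\eqref{eq:rec2} over the
auxiliary batches with $\omega^0$ fixed. The terms with $j\ge1$ are $O(\eta)$, and
the term $j=0$ is $\lambda(x^0)$ times the average of $\widetilde U_i(\omega^0)$.
Iterating and using~\eqref{eq:lambda}, we get
$|\Psi_{\{0\}}-B|\le C\tau(\eta+\rho^{\min(\beta,1)})$. Substituting the three
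bounds in~\eqref{eq:hoeffding} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\epsilon>0$. By Proposition~\ref{prop:var} and Lemma~\ref{lem:dense}(b),
there are a baseline $A$ with bounded increments and statistics $B_1,\dots,B_s$
such that
\[
  \Big\|\varphi_0-A-\sum_lB_l\Big\|^2\le\sigma_k^2+\epsilon .
\]
For $k=\infty$, take $s=0$ and $n_0=n$. For finite $k$, the hypothesis allows us
to choose $\rho$ with $\rho^{-d}=o(n)$ and $\rho^{(k+1)\beta}=o(n^{-1/2})$.

By Taylor's theorem, $F(\bar\phi)-g(p)-\bar\varphi_p$ is $O(1/n)$ in $L^2$,
uniformly in $p$. By Lemmas~\ref{lem:bias} and~\ref{lem:var}, the error of
Algorithm~\ref{alg} is therefore the centered average of
$\varphi_p-A-\sum_lB_l$, plus a remainder with second moment $O(\eta/n)+o(1/n)$.
By~\eqref{eq:cont}, the averaged statistic has variance at most
$\sigma_k^2+\epsilon+O(\eta)$. Also $n_0/n=1-O(\eta)$. Let $n\to\infty$, then
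$\eta\to0$, then $\epsilon\to0$.
\end{proof}

Algorithm~\ref{alg} uses the center $p_0$. This knowledge can be removed.

\begin{corollary}
For $\beta>0$, there is a single sequence of estimators such that
\[
  \limsup_{n\to\infty}\ \sup_{p\in\cP}
  \big[n\EXP_p(\widehat g_n-g(p))^2-\sigma_{k^*}^2(p)\big]\le0 .
\]
\end{corollary}
\begin{proof}
The variance $\sigma_{k^*}^2(p)$ is the supremum of
$2\EXP_p[\varphi_pY_p]-\EXP_pY_p^2$, where $Y_p$ is the sum over the cycle of a
fixed bounded function of the window and next state, conditionally centered under
$p$. Each such expression is continuous in $p$, so $\sigma^2_{k^*}$ is lower
semicontinuous.

Fix $\epsilon>0$. By Theorem~\ref{thm:upper}, each $p_0$ has a ball and an
estimator whose scaled risk is, for all large $n$, at most
$\sigma_{k^*}^2(p)+\epsilon$ throughout the ball. The class $\cP$ is compact in
$\|\cdot\|_0$, so finitely many of these balls, shrunk by a factor of three,
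cover it. A histogram with fixed small bins, computed from $\lceil\sqrt n\rceil$
cycles, estimates $p$ to within one third of the smallest radius, except with
probability $o(1/n)$ uniformly on $\cP$. Use it to select a ball that contains
$p$. Apply the corresponding estimator to the other cycles, and clip the result
to the smallest interval containing $g(\cP)$. Finally, let $\epsilon\to0$
sufficiently slowly with $n$.
\end{proof}

\begin{remark}
After expanding the determinants, the sums in~\eqref{eq:rec2} factor into sums
over single batches within each cell. For fixed $k$, $q$ and $s$,
Algorithm~\ref{alg} therefore needs a number of operations and function
evaluations linear in the number of transitions.
\end{remark}

\section{Lower Bound for Arbitrary Estimators}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $p_0$ be interior. Suppose that $k=1$, or that $k$ is finite and
$k\beta<d/2$. Then $\liminf_nn\mathcal R_n(\eta)\ge\sigma_k^2$ for every
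$\eta>0$.
\end{theorem}

We construct Markov models that imitate a process with $k$ steps of memory. A
weak signal is written into the position of the state within a small cell,
relayed from cell to cell, and read out up to $k$ steps later. The code is
random. There are only slightly more cells than samples, so many cells are
visited repeatedly and the presence of the code may be detectable. We show that
these repeated visits nevertheless reveal almost nothing about the sign of the
signal.

\subsection{A prior on Markov models}

Fix $\epsilon>0$, an integer $N$, and a nonzero finite sum $B$ of the statistics
in Lemma~\ref{lem:dense}(a). Constants may depend on these choices, and $\Ot$
hides powers of $\log n$. Choose $\xi>0$, with $(1+\xi)\beta/d<1/(2k)$ if
$k\ge2$. Partition $\cX$ into $M=\rho^{-d}\asymp n^{1+\xi}$ cells.

Take a smooth function supported in the interior of the unit cube, with integral
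zero and absolute value at most one, such that its absolute value equals one
outside a set of measure $O(1/\log n)$. Its derivatives of any fixed order can be
taken to be $\Ot(1)$. Transplant it to every cell, and call the resulting
function $b$. A \emph{code} is $b$ multiplied by an independent uniform sign on
each cell, and set to zero at $s_0$.

To a summand of $B$ with order $j$ and factors $u_0,\dots,u_{j-1},v$, associate
the \emph{chain}
\begin{equation}\label{eq:chain}
  \delta\sum_{i=0}^{j-1}u_i(x,a)\,\zeta_i(x)\,\zeta_{i+1}(y),
  \qquad \delta=\Big(\frac{\epsilon}{2\sqrt n}\Big)^{1/j}.
\end{equation}
Here $\zeta_0=\pm1$ is a constant, called the \emph{orientation};
$\zeta_1,\dots,\zeta_{j-1}$ are codes; and $\zeta_j=v$. We call the $j$ terms of
the chain its \emph{links}. Take $N$ copies of the whole collection of chains,
with all codes independent. Under hypothesis $l\in\{0,\dots,N\}$, the first $l$
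copies have orientation $+1$ and the others have orientation $-1$. Let $p$ be
$p_0$ plus the sum of all chains.

Every link integrates to zero in $y$. A chain of order one has H\"older norm
$O(n^{-1/2})$. Any other chain has norm $\Ot(n^{-1/2k}\rho^{-\beta})=o(1)$, by the
choice of $\xi$. So for large $n$, every realization of $p$ is a Markov
transition density in $\cP(\eta)$.

Let $\Q_l$ be the law of the data under hypothesis $l$, averaged over the codes.
For a collection $E$ of cycles, its likelihood relative to $p_0$ is
\[
  \cL_l(E)=\EXP_{\rm codes}\prod_{(x,a,y)\in E}\frac{p(y|x,a)}{p_0(y|x,a)},
\]
where the product is over transitions. Join two cycles if they visit a common
cell, and call the connected components \emph{clusters}. Since signs on different
cells are independent, $\cL_l$ factors over clusters. Call a cycle \emph{short}
if $\tau\le(\log n)^2$, and \emph{simple} if it visits no cell twice. Put
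$a_l=(l-N/2)\epsilon$.

\begin{lemma}\label{lem:parity}
\begin{enumerate}
\item[(a)] If $E$ has $\Ot(1)$ transitions, then $\cL_l(E)=1+o(1)$ and
  $\cL_{l+1}(E)-\cL_l(E)=\Ot(n^{-1/2})$.
\item[(b)] There are statistics $B_n$, with $|B_n|\le C\tau$ and
  $\|B_n-B\|\to0$, such that every short simple cycle satisfies
  \[
    \cL_l(Z)=1+a_lB_n(Z)/\sqrt n+\Ot(1/n).
  \]
\end{enumerate}
All bounds are uniform in the cycles.
\end{lemma}
\begin{proof}
Each factor $p/p_0$ is $1+O(n^{-1/2k})$, which gives the first claim. Expand the
product into monomials by choosing, at each transition, either $1$ or one link
divided by $p_0$.

(a) Fix a chain, and suppose a monomial uses its $i$-th link $c_i$ times. The
code $\zeta_i$ occurs only in links $i-1$ and $i$, and its law is invariant under
a change of sign. So the monomial has mean zero unless $c_0,\dots,c_{j-1}$ all
have the same parity. It depends on the orientation only if $c_0$ is odd.

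Hence any monomial that contributes to $\cL_{l+1}-\cL_l$ contains \emph{every}
link of some chain. These links give a factor $O(\delta^j)=O(n^{-1/2})$, and they
can be placed in $\Ot(1)$ ways. The choices at the remaining transitions have
total absolute value $1+o(1)$.

(b) In a simple cycle, the sign of $\zeta_i$ on a visited cell can occur in only
two places: link $i-1$ on the transition into that cell, and link $i$ on the
transition out of it. A monomial with nonzero mean contains both or neither. It
is therefore a product of complete chains, each laid along consecutive
transitions.

The monomials with one chain sum to $a_lB_n/\sqrt n$, where $B_n$ is obtained from
$B$ by inserting $\prod_{i=1}^{j-1}b(S_{t+i})^2$ in~\eqref{eq:B}. Those with two
or more chains sum to $\Ot(1/n)$. Finally, $b^2\le1$ and $b^2\to1$ in measure, so
$\|B_n-B\|\to0$.
\end{proof}

\subsection{Information and separation}

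Write $d_H^2(\Q,\Q')=\int(\sqrt{d\Q}-\sqrt{d\Q'})^2$.

\begin{lemma}\label{lem:hell}
$d_H^2(\Q_l,\Q_{l+1})\le\epsilon^2\|B\|^2/4+o(1)$.
\end{lemma}
\begin{proof}
Fix an integer $c>1+2/\xi$. Call a collection of cycles \emph{good} if all are
short and every cluster has fewer than $c$ cycles.

Under any $p\in\cP$, a step lands in a prescribed cell with conditional
probability at most $L/M$. For $c$ specified short cycles to be connected, at
least $c-1$ of their steps must land in cells visited earlier by these cycles.
This has probability $\Ot(M^{1-c})$. So, under every hypothesis, the probability
that the data are not good is at most
\[
  O\big(n\kappa^{(\log n)^2}\big)+\Ot(n^cM^{1-c})=o(1/n).
\]

Condition on a good past $E$. Under hypothesis $l$, the next cycle $Z$ has density
$\cL_l(E,Z)/\cL_l(E)$ relative to its law under $p_0$. Its conditional law is also
a mixture of cycle laws from $\cP$. We split the squared Hellinger distance
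between the two conditional laws into three parts.
\begin{enumerate}
\item Cycles that are not short have probability $o(1/n)$ under both laws.
\item Short cycles that are not simple, or that meet a cell of $E$, have
  probability $\Ot(n/M)$. After cancelling the clusters that $Z$ does not meet,
  only $\Ot(1)$ transitions remain. By Lemma~\ref{lem:parity}(a), the ratio of the
  two conditional densities is $1+\Ot(n^{-1/2})$. These cycles contribute
  $\Ot(1/M)=o(1/n)$.
\item For all other cycles, the conditional density is $\cL_l(Z)$. By
  Lemma~\ref{lem:parity}(b), they contribute at most
  $(\epsilon^2\|B\|^2+o(1))/4n$.
\end{enumerate}
Adding one cycle increases $d_H^2$ by the integral of the conditional squared
distance against $\sqrt{d\Q_l\,d\Q_{l+1}}$ on the past. This measure has mass at
most one, and it gives mass $o(1/n)$ to pasts that are not good. Summing over the
$n$ cycles proves the lemma.
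\end{proof}

\begin{lemma}\label{lem:sep}
Let $D=\EXP_0[\varphi_0B]$. Under hypothesis $l$,
$\sqrt n\,(g(p)-g(p_0))\to a_lD$ in mean square over the codes.
\end{lemma}
\begin{proof}
Let $Y$ be a coordinate of $\phi$. In what follows, cycles that are not short
contribute less than any power of $1/n$. Short cycles that are not simple have
probability $\Ot(1/M)$. So, by Lemma~\ref{lem:parity}(b),
\[
  \EXP_{\rm codes}\EXP_pY=\EXP_0[Y\cL_l(Z)]
  =\EXP_0Y+a_l\EXP_0[YB]/\sqrt n+o(n^{-1/2}).
\]
With two independent cycles $Z$ and $Z'$,
\[
  \Var_{\rm codes}(\EXP_pY)=\EXP_0\big[Y(Z)Y(Z')
  \{\cL_l(Z,Z')-\cL_l(Z)\cL_l(Z')\}\big].
\]
The integrand vanishes unless the cycles share a cell. This event has probability
$\Ot(1/M)$ under both laws whose densities appear in the braces. The variance is
therefore $\Ot(1/M)=o(1/n)$. The claim follows because $F$ has bounded first and
second derivatives.
\end{proof}

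\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a discrete form of the argument of Hodges and Lehmann~\cite{HL}. Suppose
that along a subsequence there are estimators with
$n\EXP_p(\widehat g-g(p))^2\le s^2$ on $\cP(\eta)$. Put
$X=\sqrt n\,(\widehat g-g(p_0))$. By Lemma~\ref{lem:sep}, $X-a_lD$ has norm at most
$s+o(1)$ in $L^2(\Q_l)$, and at most $s+\epsilon|D|+o(1)$ in $L^2(\Q_{l+1})$.

Factor $d\Q_{l+1}-d\Q_l$ into the difference and the sum of the square roots. The
Cauchy--Schwarz inequality and Lemma~\ref{lem:hell} give
\[
  |\EXP_{\Q_{l+1}}X-\EXP_{\Q_l}X|
  =\Big|\int(X-a_lD)(d\Q_{l+1}-d\Q_l)\Big|
  \le\frac{\epsilon\|B\|}2\,(2s+\epsilon|D|)+o(1).
\]
On the other hand, $|\EXP_{\Q_N}X-\EXP_{\Q_0}X|\ge N\epsilon|D|-2s-o(1)$. Summing
over $l$, we obtain
\[
  |D|-\frac{2s}{N\epsilon}\le\|B\|\Big(s+\frac{\epsilon|D|}2\Big).
\]
Let $N\to\infty$ and then $\epsilon\to0$. This gives
$s\ge|\EXP_0[\varphi_0B]|/\|B\|$. By Lemma~\ref{lem:dense}(a), the supremum of the
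right side over $B$ is $\sigma_k$.
\end{proof}

\section{Learning the Policy Parameter}\label{sec:learn}

Suppose $\theta_0$ is an interior local maximizer of $J_\theta(p_0)$, with
negative definite Hessian $-\Xi$. By the argument for~\eqref{eq:cont}, the first
two derivatives of $J_\theta(p)$ in $\theta$ are locally Lipschitz in
$(\theta,p)$. So there is a constant $c$ such that, for small $\eta$, every
$p\in\cP(\eta)$ has a unique stationary point $\theta^*(p)$ in the ball
$\Theta(\eta)$ of radius $c\eta$ around $\theta_0$.

A \emph{learning algorithm} runs $n$ cycles. It chooses the parameter for each
cycle from $\Theta(\eta)$ as an arbitrary function of the past, and then reports
$\widehat\theta$.

\begin{corollary}
For a vector $y$, let $\mathcal R_n(\eta)$ now denote the minimax value of
$\EXP_p[y^\top(\widehat\theta-\theta^*(p))]^2$ over learning algorithms and
$p\in\cP(\eta)$. Then Theorem~\ref{thm:main} holds, with $\sigma_k^2$ computed for
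the policy $\pi_{\theta_0}$ and the target
$g(p)=y^\top\Xi^{-1}\nabla J_{\theta_0}(p)$.
\end{corollary}
\begin{proof}
For the lower bound, use the prior of Section~\ref{sec:lower}. We have
\[
  \theta^*(p)-\theta_0=\big(\Xi^{-1}+O(\|p-p_0\|_0)\big)\nabla J_{\theta_0}(p).
\]
Under the prior, $\|p-p_0\|_0\to0$ uniformly, and Lemma~\ref{lem:sep} applies to
each coordinate of the gradient. So it also holds for $y^\top\theta^*(p)$. Action
probabilities cancel in likelihood ratios, and the probability bounds in the proof
of Lemma~\ref{lem:hell} hold for any choice of actions. The only change is that
$\|B\|^2$ becomes $\|B\|^2+O(\eta)$, with a constant depending only on $B$. Let
$\eta\to0$ before optimizing over $B$.

For the upper bound, the map $\theta\mapsto\theta+\Xi^{-1}\nabla J_\theta(p)$ fixes
$\theta^*(p)$ and is $O(\eta)$-Lipschitz on $\Theta(\eta)$. Iterate it from
$\theta_0$ with RMC estimates, projecting on $\Theta(\eta)$. Use batches of size
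$\lceil2^{-i}\eta n\rceil$ for $i=\lceil\log_2n\rceil,\dots,1$. This takes
$O(\eta n)$ cycles. The errors form a geometric series, so the result
$\widetilde\theta$ has $L^2$ error $O((\eta n)^{-1/2})$.

Spend the remaining cycles at $\widetilde\theta$ and take one more step, estimating
$y^\top\Xi^{-1}\nabla J_{\widetilde\theta}(p)$ by Algorithm~\ref{alg} with the
baseline centered under $\pi_{\widetilde\theta}$. The bounds in
Section~\ref{sec:upper} hold uniformly for these policies, since their H\"older
norms are bounded and~\eqref{eq:cont} remains valid. The error inherited from
$\widetilde\theta$ is $O(\sqrt{\eta/n})$, which is negligible as $\eta\to0$.
\end{proof}

\section{An Example}

Let $\gamma=1$, let the actions be $\pm1$, and let
$\pi_\theta(a|x)\propto e^{\theta a}$ at $\theta=0$, so that $\Lambda_t=A_t$. Under
$p_0$, the next state is $s_0$ with probability $1/K$, where $K>1$, and is
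otherwise uniform on $\cX$. Take $L$ large enough that $p_0$ is interior. The
reward is a bounded function of the next state with variance one.

Here $\T=K$ and $\T'=G=0$. Each $R_t-J$ has mean zero given the past, so $W=W'=0$.
Thus $\psi=z_t(R_t-J)/K$, and the baseline part of $\varphi_0$ is zero.
Conditioning on the window leaves the last $\min(k,t+1)$ terms of $z_t$.
By~\eqref{eq:sigma},
\[
  \sigma_k^2=\frac1{K^2}\sum_{t\ge0}\Big(1-\frac1K\Big)^t\min(k,t+1)
  =1-\Big(1-\frac1K\Big)^k .
\]
Every step of the staircase is strict. The Cram\'er--Rao bound is $1/K$, and plain
RMC has variance $1$. This comparison suggests that a critic improves on RMC by a
factor equal to the mean return time $K$. By Theorem~\ref{thm:main}, the
improvement that can actually be guaranteed is $[1-(1-1/K)^{k^*}]^{-1}$, away from
the jumps. It is of order $K/k^*$ when $k^*\le K$. It is at most $e/(e-1)$ when
$k^*\ge K$, and it equals one when no smoothness is assumed.

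\section{Conclusions}

We have found the exact local minimax risk of policy gradient estimation in
H\"older models with a recurrent start state. The data allow the Markov property
to be used only across gaps of about $d/2\beta$ steps. Temporal difference
efficiency and RMC are the two ends of the resulting staircase, and RMC with nested
approximate renewals attains each step. The same result holds for any smooth
function of cycle means, including the performance itself.

Some cases remain open. When $d/2\beta\in\{2,3,\dots\}$, we only locate the risk
between two consecutive steps. Our proofs use a transition density bounded away
from zero, including at the start state, and they do not cover exploration far
from the target policy. The results are asymptotic, and we have not studied how
many cycles the corrections need before they pay off.

\end{document}
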